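# Social Learning in Recurring Games with a Possibly Informed Record Keeper

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a recurring game, successive groups of short-lived players face a Bayesian game whose type distribution is unknown. Nobody gains from experimenting, so play can stay away from equilibrium forever. We show how to prevent this without payments. Suppose that the stage game is finite and that signals reveal realized payoffs. Suppose also that the record is controlled by a keeper who commits to a policy and who, with some probability $p>0$, knows the true game. We give a policy of private advice and occasional withholding that depends neither on the prior nor on $p$. For every prior and in every equilibrium, play is almost surely close to a Bayesian equilibrium of the true game at all but a vanishing fraction of dates. This holds even when the keeper is in fact uninformed. Up to logarithms, the expected gains from deviating over $T$ dates sum to $O(T^{2/3})$, uniformly over priors. With one player per date, a variant attains the optimal regret rate $\sqrt T$, again up to logarithms. If the keeper knows the payoff functions and can buy draws from the type distribution, a secret survey of arbitrarily small expected cost can replace her chance of being informed. In contrast, if every action and outcome is published, there is a simple example in which no policy of finite expected cost guarantees learning.

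## 1. Introduction

A society learns from what its members have tried. When each member plays only once, none has a reason to try something for the benefit of those who come later.

Jackson and Kalai (1995) introduced recurring games to study such societies. They showed that Bayesian learning leads to a Bayesian equilibrium of the true game under two conditions on information. First, public signals must let a player compute the payoffs of actions he did not take. Second, a society that predicts signals correctly must also predict them correctly conditional on each private type. Their examples show that without these conditions learning can fail, even when all realized payoffs are published. Play then settles on a self-confirming equilibrium, of the kind studied by Fudenberg and Levine (1993), Dekel, Fudenberg and Levine (2004), and Wu, Amin and Ozdaglar (2020). As a remedy, Jackson and Kalai suggested affirmative action: pay early players to experiment, so that they become role models.

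This paper asks how much intervention is needed. We consider finite stage games whose signals reveal realized payoffs. A *record keeper* controls what later players see of earlier play, and she can talk to players privately. She commits to her policy and makes no payments. With probability $p>0$, however small, she is an expert who knows the true game.

Our main result is that this possibility is enough. Under one policy, for every prior and in every equilibrium, play approaches the Bayesian equilibria of the true game outside a set of dates of density zero. Neither of the two conditions above is imposed, and the prior need not have countable support. The rate of convergence is the same whether or not the keeper is actually an expert.

The policy has three parts.

1. The keeper occasionally offers one player private advice. Some of this advice is random, and its results are published. These are society's experiments.
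2. If she is an expert, she also gives honest advice, and its results are never published. The record therefore never shows whether she is an expert, and her credibility is never used up.
3. Each offer carries a grade, which tells the player the odds that the advice is honest. With many grades in use, the keeper does not need to know how hard the players are to persuade.

The closest earlier work is on incentivized exploration. The idea of hiding experiments among useful recommendations is due to Kremer, Mansour and Perry (2014) and Che and Hörner (2018). In the latter paper, the designer's own research is what gets the process started. Mansour, Slivkins and Syrgkanis (2020) and Sellke and Slivkins (2023) bound regret in bandit problems. They need conditions on the prior, and their bounds contain constants that depend on it. Immorlica, Mao, Slivkins and Wu (2019) allow agents to have types. Mansour, Slivkins, Syrgkanis and Wu (2022) treat games. Their designer knows the prior, selects the obedient equilibrium, and explores those action profiles that can be explored, which need not be enough to reach an equilibrium of the true game. Payments are studied by Brandl, Huang and Jain (2026) in a herding model, and by Yorulmaz and Başar (2026) for no-regret learners.

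Relative to the results on bandits and games, we add the assumption that $p>0$. In return, the policy needs no knowledge of the prior, and our bounds are uniform over all priors. They cover games with private types, and they hold in every equilibrium. The use of a small doubt about someone's type goes back to Kreps, Milgrom, Roberts and Wilson (1982). The method of charging losses to a budget of mutual information is due to Russo and Van Roy (2016). The main new step, in Lemmas 3 and 4, shows that every optimal response to graded advice produces enough public information, even if players lie to the keeper or disobey her.

Section 2 presents three examples. Sections 3 to 5 give the model and the lemmas. Section 6 proves convergence. Section 7 compares the cost of intervention under confidential and open records, and Section 8 concludes.

## 2. Motivating Examples

EXAMPLE 1. *Advice in Place of Role Models.*

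This is the first example of Jackson and Kalai (1995). Each player either stays out, for a payoff of 0, or tries a task. Success pays 1 and failure pays $-2$. The success rate in the population is either .8 (good) or .2 (bad), with equal prior probabilities. Trying is worth $.4$ in the good case and $-1.4$ in the bad case, so a player tries only if his odds on the good case are at least $3.5$. Left alone, nobody ever tries. A keeper who is known to be uninformed cannot change this without paying.

Now suppose that the keeper's advice is either honest or a coin toss, and that a coin toss is $\lambda$ times as likely as honest advice. If the public odds are $x$, a player who is advised to try has odds $x(1+2/\lambda)$. For small $\lambda$ he tries, and society obtains an observation even if the advice was a coin toss.

Two difficulties remain. Unlucky failures can make $x$ arbitrarily small, so no single $\lambda$ will do. And if all results are published, the keeper's advice is eventually discredited, as Theorem 4 will show.

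EXAMPLE 2. *Why Advice Must Be Private.*

Two players face a symmetric game. The row player's payoffs are given by one of two equally likely tables, the same at all dates. Signals reveal actions and payoffs.

| State 0 | A | B |
|---|---|---|
| **A** | 0 | 1 |
| **B** | −2 | 0 |

| State 1 | A | B |
|---|---|---|
| **A** | 0 | −2 |
| **B** | 1 | 0 |

Action A is dominant in state 0, and B is dominant in state 1. If both players assign probability $x$ to state 1, then (A,A) is an equilibrium for $x\le 2/3$, and (B,B) is an equilibrium for $x\ge 1/3$.

Consider any policy without payments that gives the two players of a date the same information. It is an equilibrium for them to play (A,A) when $x\le 1/2$ and (B,B) otherwise. Payoffs are then always zero, so an uninformed keeper learns nothing. Conditional on her being uninformed, play is wrong with probability $1/2$ at every date.

Thus a public announcement can move society from one convention to another without testing either. Private advice moves one player while the other stays put, and so tests a unilateral deviation.

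EXAMPLE 3. *Why Honest Questions Are Not Needed.*

The following is a one-player version of Example 6 of Jackson and Kalai (1995). A player observes a fair coin and must guess a second coin. The coins either always agree or always disagree, and the two cases are equally likely. Only the guess and the payoff are published. Random guessing is optimal and reveals nothing.

Suppose the player can report his coin and receive advice. He may report truthfully and obey. He may also always report heads, and reverse the advice when he has seen tails. In either case his report, the advice and his payoff together reveal the correlation, even when the advice is random. Lemma 3 shows that this is general: a way of using advice that would be profitable if the advice were honest is informative when it is random.

## 3. Recurring Games with a Record Keeper

The stage game has player roles $N=\{1,\dots,n\}$. Role $i$ has a finite set $A_i$ of at least two actions and a finite set $\Theta_i$ of types. Nature has an unobserved type in a finite set $\Theta_0$. Let $A=\prod_{i\in N}A_i$ and $\Theta=\prod_{i=0}^n\Theta_i$, and put
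$$M=\max_{i\in N}|A_i|,\qquad K=\max_{i\in N}|\Theta_i|.$$
Payoffs are normalized so that $u_i:A\times\Theta\to[0,1]$. Actions $a$ and types $\theta$ produce a signal in a finite set $S$, with distribution $\mu_{a,\theta}$.

**Definition:** Signals *reveal realized payoffs* if there are functions $v_i:S\to[0,1]$ such that $\sum_s\mu_{a,\theta}(s)v_i(s)=u_i(a,\theta)$ for all $i$, $a$ and $\theta$.

We assume this throughout. A noisy but unbiased report of each payoff is enough. Signals need not reveal actions, types or forgone payoffs.

A type distribution $\tau\in\Delta(\Theta)$ is drawn once, from an arbitrary Borel prior $\Gamma$. At each date $t=1,2,\dots$, a profile $\theta^t$ is drawn independently from $\tau$. New players learn their own types, play once, and leave.

For stage game strategies $\sigma_i:\Theta_i\to\Delta(A_i)$, let $U_i(\sigma,\tau)$ be the expected payoff of role $i$ under $\tau$. The *equilibrium gap* is
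$$g(\sigma,\tau)=\sum_{i\in N}\Big[\max_{\sigma_i'}U_i(\sigma_i',\sigma_{-i},\tau)-U_i(\sigma,\tau)\Big].$$
It is continuous and nonnegative. It is zero exactly when $\sigma$ is a Bayesian equilibrium relative to $\tau$.

**The Record Keeper**

With probability $p\in(0,1)$, independently of $\tau$, the keeper is an *expert* who knows $\tau$ and the payoff functions. Otherwise she is *uninformed*. Players know $p$ and her policy, but not whether she is an expert. She sees signals but not types. A player sees only the date, the published record, his own type, and his own conversation with her.

A conversation, called a *consultation*, proceeds as follows. The keeper announces a grade to the player. The player submits a question. The keeper answers with an action in $A_i$. The player then chooses any action he likes.

A *question* at date $t$ is a pair $(\hat\theta_i,\zeta)$. Here $\hat\theta_i\in\Theta_i$, and $\zeta$ is a profile of strategies for the other roles whose probabilities are multiples of $1/(nMt)$. There are finitely many questions. By rounding, for every $\sigma_{-i}$ there is such a $\zeta$ with
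$$|U_i(\sigma_i',\sigma_{-i},\tau)-U_i(\sigma_i',\zeta,\tau)|\le \frac1{2t}\quad\text{for all }\sigma_i'\text{ and }\tau. \tag{1}$$
The *honest answer* is a best response of type $\hat\theta_i$ to $\zeta$ under $\tau$, with ties broken in a fixed order. The *random answer* is a uniform draw from $A_i$, independent of everything else.

**Definition:** Fix numbers $\alpha_t\in(0,1/6]$. Let $J_t=\lceil\log_2t\rceil+1$ and $\gamma_t=\alpha_t/(nJ_t)$. Under *graded advice*, the keeper secretly draws one of the following modes at date $t$, independently of everything else. Here $i\in N$ and $j\in\{0,\dots,J_t-1\}$.

- *Closed date $(i,j)$*, with probability $\gamma_t$. An expert gives player $i$ a consultation of grade $j$ and answers honestly. An uninformed keeper does nothing. In both cases, the entry in the record is a blank.
- *Trial $(i,j)$*, with probability $2^{-j}\gamma_t$. The keeper gives player $i$ a consultation of grade $j$ and answers randomly. Afterwards she publishes $i$, $j$, the question, the answer and the signal.
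- *Ordinary date*, with the remaining probability. Nobody is consulted, and the signal is published.

Closed dates and trials have total probability at most $3\alpha_t$. The policy does not refer to $\Gamma$, to $p$, or to the players' strategies. An uninformed keeper does not need the payoff functions to carry it out.

Let $h^t$ be the record of the first $t$ dates. After each record $h^{t-1}$, the strategy of player $i$ has two parts. He uses a stage game strategy $\sigma_i^t$ if he is not consulted. For each grade $j$ he has a *consultation strategy* $\rho^t_{ij}$. It chooses a question given his type, and then an action given his type, the question and the answer. Both choices may be random.

## 4. Social Learning

The two lemmas of this section hold under graded advice for arbitrary strategies.

**Lemma 1: Expertise Is Never Revealed.** *The pair $(\tau,(h^t)_{t\ge1})$ is independent of whether the keeper is an expert.*

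**Proof:** Fix $\tau$ and $h^{t-1}$. The mode has the same distribution for both kinds of keeper. On a closed date the entry is a blank. On any other date the two kinds of keeper behave identically, and hence so do the players. The next entry therefore has the same distribution in both cases. The claim follows by induction, since expertise is independent of $\tau$. ∎

Given $h^{t-1}$, let $\iota_t$ be the mutual information between $\tau$ and the entry of date $t$. Let $I^t_{ij}$ be the same quantity conditional on the date being trial $(i,j)$. Both are functions of $h^{t-1}$. Logarithms without a subscript are natural.

**Lemma 2: The Information Budget.** *For every $t$ and $T$,*
$$\gamma_t\sum_{i,j}2^{-j}I^t_{ij}\le\iota_t,\qquad\qquad \sum_{t\le T}E[\iota_t]\le|\Theta|\log(T+1).$$

**Proof:** The mode is independent of $\tau$, and the entry shows which trial, if any, took place. This gives the first inequality.

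By the chain rule, the sum in the second inequality is the mutual information between $\tau$ and $h^T$. Closed dates leave only blanks, so $h^T$ is generated from $\theta^1,\dots,\theta^T$ and independent randomization, with no further use of $\tau$. The vector that counts how often each type profile has occurred is sufficient for $\tau$, and it takes at most $(T+1)^{|\Theta|}$ values. The data processing inequality gives the bound. ∎

## 5. Equilibrium and the Value of Advice

**Definition:** Strategies form an *equilibrium* if, after every record of positive probability, each player's strategy maximizes his expected payoff given the others' strategies.

An equilibrium exists. Once earlier strategies are fixed, each record determines a posterior on $\tau$ and hence a finite game among the current players. Nash's theorem applies date by date.

Fix an equilibrium, a date $t$ and a record of positive probability. In this section all expectations are conditional on that record, and we omit the superscript $t$. Define
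$$V_i=\max_{\sigma_i'}E\,U_i(\sigma_i',\sigma_{-i},\tau),\qquad V_i^*=E\max_{\sigma_i'}U_i(\sigma_i',\sigma_{-i},\tau).$$
The difference $V_i^*-V_i$ is the value to player $i$ of learning $\tau$.

A consulted player faces opponents who are not consulted, and who therefore use $\sigma_{-i}$. Let $H_i(\rho)$ and $R_i(\rho)$ be his expected payoffs from a consultation strategy $\rho$ when answers are honest and random, respectively.

By Lemma 1, he receives an honest consultation of grade $j$ with probability $p\gamma_t$, and a random one with probability $2^{-j}\gamma_t$. These events are independent of $\tau$ and of current types. Hence
$$\rho_{ij}\ \text{ maximizes }\ H_i(\rho)+\lambda_jR_i(\rho),\qquad\text{where }\lambda_j=2^{-j}/p. \tag{2}$$
Put
$$b_{ij}=3M\sqrt{K\lambda_jI_{ij}}.$$

**Lemma 3: Optimal Use of Advice Is Informative.** *For all $i$ and $j$, we have $H_i(\rho_{ij})\ge V_i$ and*
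$$0\le\lambda_j\,[V_i-R_i(\rho_{ij})]\le b_{ij}.$$
*Moreover, $H_i(\rho_{i0})-V_i\le b_{i0}$.*

**Proof:** Drop the indices $i$ and $j$, write $H$ and $R$ for the payoffs of $\rho=\rho_{ij}$, and let $m=|A_i|$.

*Step 1: information bounds the variances of payoffs.* Let $P_{\tau,k}(q,s)$ be the probability of question $q$ and signal $s$ when the type distribution is $\tau$ and the answer is fixed at $k$. Let $P_k$ be its posterior mean. Then
$$I=\frac1m\sum_kE\,\mathrm{KL}(P_{\tau,k}\,\|\,P_k).$$
Define
$$y_{qk}(\tau)=\sum_sP_{\tau,k}(q,s)v_i(s),\qquad \bar y_{qk}=E\,y_{qk},\qquad w_q^2=\sum_k\mathrm{Var}(y_{qk}).$$
Signals reveal realized payoffs, so $y_{qk}(\tau)$ is the contribution of question $q$ to the player's payoff, given $\tau$ and the answer $k$.

Let $c_q=\sum_{\theta_i}\rho(q\mid\theta_i)$, and ignore questions with $c_q=0$. The probability of $q$ is at most $c_q$ under every $\tau$, and $\sum_qc_q\le K$. By the Cauchy–Schwarz inequality,
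$$(y_{qk}(\tau)-\bar y_{qk})^2\le 2c_q\sum_s\frac{(P_{\tau,k}(q,s)-P_k(q,s))^2}{P_{\tau,k}(q,s)+P_k(q,s)},$$
where $0/0=0$. Taylor's formula for $x\log x$ gives $\sum(P-Q)^2/(P+Q)\le2\,\mathrm{KL}(P\|Q)$ for probability vectors $P$ and $Q$. Hence $\sum_qw_q^2/c_q\le4mI$. A second use of Cauchy–Schwarz gives
$$W:=\sum_qw_q\le2\sqrt{mKI}. \tag{3}$$

*Step 2: the gain from honest answers.* Let $k(q)$ maximize $\bar y_{qk}$ over $k$, and put $Y=\sum_q\bar y_{q,k(q)}$. The player can earn $Y$ with no advice, by drawing $q$ as $\rho$ prescribes and acting as if the answer were $k(q)$. Since $R=\frac1m\sum_{q,k}\bar y_{qk}$, we have
$$R\le Y\le V.$$
Let $e_{qk}(\tau)$ be the probability, given $\tau$, that the honest answer to $q$ is $k$. Then
$$H=\sum_{q,k}E[e_{qk}\,y_{qk}]\le Y+\sum_qE\max_k|y_{qk}-\bar y_{qk}|\le Y+W. \tag{4}$$
By ignoring the answer, the player can give the objective in (2) the value $(1+\lambda)V$. Therefore
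$$0\le\lambda(V-R)\le H-V\le W. \tag{5}$$

*Step 3: the loss from random answers.* Fix $q$ and $k$, and put $d=\bar y_{q,k(q)}-\bar y_{qk}\ge0$. The variable $Z=y_{qk}-y_{q,k(q)}+d$ has mean zero, and $E[Z^2]\le2w_q^2$.

Consider the deviation in which, after question $q$ and answer $k$, every type acts as it would after $q$ and $k(q)$. It changes $R$ by $d/m$ and changes $H$ by $-E[e_{qk}(Z-d)]$. By (2) it is not profitable. So, if $d>0$,
$$\frac{\lambda d}m\le E[e_{qk}(Z-d)]\le E[(Z-d)^+]\le\frac{E[Z^2]}{4d}.$$
Thus $d\le w_q\sqrt{m/(2\lambda)}$. Averaging over $k$ and summing over $q$ gives $Y-R\le W\sqrt{m/(2\lambda)}$. Together with (4) and (5), this yields
$$V-R\le H-R\le W\Big(1+\sqrt{m/(2\lambda)}\Big). \tag{6}$$

If $\lambda\le1$, then (6) and $m\ge2$ give $\lambda(V-R)\le W\sqrt{2m\lambda}$. If $\lambda\ge1$, then (5) shows that both $\lambda(V-R)$ and $H-V$ are at most $W\sqrt{2m\lambda}$. This case includes $j=0$. Finally, (3) gives $W\sqrt{2m\lambda}\le3M\sqrt{K\lambda I}$. ∎

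Highly credible advice reveals the full value of knowing $\tau$, but it can be tested only rarely. Less credible advice can be tested often. The next lemma links the two by passing through the intermediate grades.

Say that honest advice has *error at most $\delta_t$* if each player has a consultation strategy $\rho^*$ with $H_i(\rho^*)\ge V_i^*-\delta_t$. By (1), an expert's advice has error at most $1/t$: the player can report his type, submit a rounding of $\sigma_{-i}$, and obey.

**Lemma 4: Valuable Information Is Learned.** *If honest advice has error at most $\delta_t$, then for every $i$,*
$$V_i^*-V_i\le\delta_t+\frac1{\sqrt{pt}}+\sum_jb_{ij}. \tag{7}$$
*Furthermore,*
$$\sum_{i,j}b_{ij}\le3nMJ_t\sqrt{\frac{K\iota_t}{p\alpha_t}}. \tag{8}$$

**Proof:** Define
$$\Phi(\lambda)=\max_\rho\big\{H_i(\rho)-V_i+\lambda[R_i(\rho)-V_i]\big\}.$$
By (2), $\rho_{ij}$ attains $\Phi(\lambda_j)$. Lemma 3 gives $\Phi(\lambda_0)\le b_{i0}$.

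For $j\ge1$ we have $\lambda_{j-1}=2\lambda_j$. Using $\rho_{ij}$ as a candidate in the problem that defines $\Phi(\lambda_{j-1})$, we obtain
$$\Phi(\lambda_j)-\Phi(\lambda_{j-1})\le\lambda_j[V_i-R_i(\rho_{ij})]\le b_{ij}.$$
Adding these inequalities gives $\Phi(\lambda_{J_t-1})\le\sum_jb_{ij}$.

On the other hand, $\lambda_{J_t-1}\le1/(pt)$, so the candidate $\rho^*$ gives
$$\Phi(\lambda_{J_t-1})\ge V_i^*-V_i-\delta_t-\frac1{pt}.$$
This proves (7) when $pt\ge1$. When $pt<1$, (7) holds because $V_i^*-V_i\le1$.

By Lemma 2, $\sum_{i,j}\lambda_jI_{ij}\le\iota_t/(p\gamma_t)=nJ_t\iota_t/(p\alpha_t)$. The sum has $nJ_t$ terms, so Cauchy–Schwarz gives (8). ∎

## 6. Convergence to Bayesian Equilibrium

From now on, $c$ denotes a numerical constant that depends on nothing and may change from line to line.

**Theorem 1: Learning the True Equilibrium without Payments.** *Consider a finite stage game whose signals reveal realized payoffs, any prior $\Gamma$, and any $p\in(0,1)$. Let the keeper use graded advice with $\alpha_t=t^{-1/3}/6$. Then the following hold in every equilibrium.*

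*(i) For every $T$,*
$$E\sum_{t\le T}g(\sigma^t,\tau)\le c\,nM\sqrt{\frac{K|\Theta|}{p}}\;T^{2/3}\log^{3/2}(T+1).$$

*(ii) For every $\epsilon>0$ and $\beta>2/3$, almost surely, at all but $o(T^\beta)$ of the first $T$ dates nobody is consulted and $\sigma^t$ is within $\epsilon$ of a Bayesian equilibrium relative to the realized $\tau$.*

*Both statements also hold conditional on the keeper being uninformed.*

**Proof:** Fix a date $t$ and a record. Let $x$ be the probability that nobody is consulted. This event is independent of $\tau$ and of current types, and $x\ge1-3\alpha_t\ge1/2$.

The strategy $\sigma_i^t$ maximizes the sum of two terms. The first is $x\,E[U_i(\cdot,\sigma^t_{-i},\tau)\mid h^{t-1}]$. The second comes from the event that another player is consulted, and it lies in $[0,3\alpha_t]$. Hence
$$V_i-E[U_i(\sigma^t,\tau)\mid h^{t-1}]\le3\alpha_t/x\le6\alpha_t.$$
Add this to (7), sum over $i$, and use (8). The result is
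$$E[g(\sigma^t,\tau)\mid h^{t-1}]\le n\Big(6\alpha_t+\delta_t+\frac1{\sqrt{pt}}\Big)+3nMJ_t\sqrt{\frac{K\iota_t}{p\alpha_t}}, \tag{9}$$
with $\delta_t=1/t$. By Lemma 2 and Cauchy–Schwarz,
$$\sum_{t\le T}E\sqrt{\iota_t}\le\sqrt{T|\Theta|\log(T+1)}. \tag{10}$$

Now sum (9) over $t\le T$. The first term contributes at most $c\,nT^{2/3}/\sqrt p$. In the second term, $J_t\le c\log(T+1)$ and $\alpha_t^{-1/2}\le\sqrt6\,T^{1/6}$. So (10) gives (i).

For (ii), let $G_T$ be $\sum_{t\le T}g(\sigma^t,\tau)$ plus the number of closed dates and trials up to $T$. That number has mean at most $\sum_{t\le T}3\alpha_t\le T^{2/3}$. By (i),
$$\sum_kE[G_{2^k}]/2^{k\beta}<\infty.$$
So $G_{2^k}/2^{k\beta}\to0$ almost surely. Since $G_T$ is nondecreasing, $G_T=o(T^\beta)$ almost surely.

For each $\tau$, continuity and compactness imply that $g(\cdot,\tau)$ is bounded away from zero on the profiles at distance at least $\epsilon$ from the set of Bayesian equilibria. This proves (ii).

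Finally, $g(\sigma^t,\tau)$ and $G_T$ are functions of $\tau$ and the record. By Lemma 1, conditioning on an uninformed keeper does not change their joint distribution. ∎

In particular, almost surely, if $\sigma^t$ converges then its limit is a Bayesian equilibrium of the true game. The theorem also covers equilibria in which players keep switching between conventions.

When the keeper is uninformed, no honest advice is ever given. All that society learns comes from the play of its own members.

The exponent $2/3$ balances two effects. Consultations must be frequent enough to produce data, and rare enough not to disturb the other players' incentives. With one player per date, the second concern disappears.

**Theorem 2: Learning at the Optimal Rate in Decision Problems.** *Consider a finite stage game with $n=1$ whose signals reveal realized payoffs, any prior $\Gamma$, and any $p\in(0,1)$. Let the keeper use graded advice with $\alpha_t=1/6$. In every equilibrium, the actions $a^t$ actually taken satisfy*
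$$E\sum_{t\le T}\Big[\max_{\sigma_1}U_1(\sigma_1,\tau)-u_1(a^t,\theta^t)\Big]\le c\,M\sqrt{\frac{K|\Theta|\,T}{p}}\;\log^{3/2}(T+1).$$
*This also holds conditional on the keeper being uninformed.*

**Proof:** Condition on the record and on whether the keeper is an expert. By Lemma 1, the second piece of information does not change the posterior on $\tau$.

A player who is not consulted earns $V_1$. By Lemma 3, one who receives honest advice earns at least $V_1$. In trial $(1,j)$ he earns $R_1(\rho_{1j})$, and this trial has probability $2^{-j}\gamma_t\le\lambda_j$. By Lemmas 3 and 4, the expected loss at date $t$ is at most
$$V_1^*-V_1+\sum_j\lambda_j[V_1-R_1(\rho_{1j})]\le\frac1t+\frac1{\sqrt{pt}}+2\sum_jb_{1j}.$$
Apply (8) and (10). ∎

The dependence on $T$ is optimal up to the logarithmic factor. For each $T$ there is a prior over two-armed Bernoulli bandits under which every algorithm has expected regret at least a constant times $\sqrt T$ (Auer, Cesa-Bianchi, Freund and Schapire (2002)). An uninformed keeper and the players together form such an algorithm. She could not improve the exponent even if she could dictate actions.

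## 7. The Cost of Intervention

Suppose now that the keeper is known not to be an expert. She can create the necessary doubt at almost no cost, provided she has some way of sampling the population.

**Definition:** A *secret survey* of size $L$ consists of $L$ independent draws from $\tau$, bought before date 1 at a cost of one each. The size may be random. Players know its distribution, but they observe neither the size nor the draws.

In Example 1, a survey is a confidential pilot program in which $L$ people are paid to try the task.

**Theorem 3: Arbitrarily Cheap Intervention with Confidential Records.** *Consider a finite stage game whose signals reveal realized payoffs. Suppose that the keeper is not an expert, but knows the payoff functions and can buy a secret survey. For every $B\in(0,1]$ there is a policy that does not depend on $\Gamma$, makes no payments to players, and has expected survey cost less than $B$, such that for every prior and in every equilibrium*
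$$E\sum_{t\le T}g(\sigma^t,\tau)\le c\,nM\sqrt{\frac{K|\Theta|}{B}}\;T^{8/9}\log^{3/2}(T+1).$$
*Statement (ii) of Theorem 1 holds for every $\beta>8/9$. Both conclusions also hold conditional on no survey being bought.*

**Proof:** Choose $L$ so that $\Pr(L\ge\ell)=B/(2\ell^2)$ for $\ell\ge1$. Then $E[L]<B$.

Put $\ell_t=\lceil t^{2/9}\rceil$. The keeper uses graded advice with $\alpha_t=t^{-1/3}/6$, and she acts as an expert at date $t$ exactly when $L\ge\ell_t$. She then computes honest answers from the empirical distribution $\hat\tau_t$ of her first $\ell_t$ draws.

The proof of Lemma 1 shows that, given $\tau$, the record is independent of the survey. So, after any record, she acts as an expert with probability
$$p_t=\frac{B}{2\ell_t^2}\ge\frac B8\,t^{-4/9},$$
independently of $\tau$. Given $\tau$, her answer to any question is independent of current types. These are the only properties of expertise used in (2) and in Lemmas 3 and 4, which therefore hold at date $t$ with $p_t$ in place of $p$. Lemma 2 is unchanged.

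Consider a player who reports his type, submits a rounding of $\sigma_{-i}$, and obeys. By (1), he loses at most $1/t+\|\hat\tau_t-\tau\|_1$ relative to a best response under $\tau$. For every $\tau$, we have $E\|\hat\tau_t-\tau\|_1\le\sqrt{|\Theta|/\ell_t}$. Thus (9) holds with $p_t$ in place of $p$ and with
$$\delta_t=1/t+\sqrt{|\Theta|}\;t^{-1/9}.$$
Sum over $t\le T$, using (10) and $(p_t\alpha_t)^{-1/2}\le c\,T^{7/18}/\sqrt B$. This gives the stated bound.

The remaining claims follow as in Theorem 1, because $L$ is independent of $\tau$ and the record. ∎

**The Role of Closed Dates**

In Theorems 1 and 3, the fraction of entries withheld tends to zero. The next theorem shows that withholding cannot be dropped, even if surveys, subsidies and arbitrary private advice are all available.

**Definition:** A policy in Example 1 has *open records* if every player observes the actions and outcomes of all his predecessors. The keeper may buy a secret survey, communicate with players in any way, and make nonnegative payments to them.

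**Theorem 4: No Finite Budget Suffices with Open Records.** *In Example 1, let the keeper be an expert with probability $p\in[0,1)$. Consider any policy with open records, and any equilibrium in which the expected total cost of payments and survey is $B<\infty$. Conditional on the good case and an uninformed keeper, the probability that only finitely many players ever try is at least*
$$4^{-(5+2B)/(1-p)}.$$

**Proof:** Write $B=B_1+B_2$, where $B_1$ is the expected cost of payments and $B_2$ is that of the survey. For a history $h$ of actions and outcomes, let $x(h)$ be the odds on the good case given $h$ and the fact that the next player tries. We first bound the expected number of tries in the bad case.

Consider histories with $x(h)\ge1$. Reveal actions and outcomes one at a time. In the bad case the resulting odds form a nonnegative supermartingale that starts at 1, and so does their square root. The outcome of a try multiplies the square root by 2 with probability .2, and by $1/2$ with probability .8. It therefore lowers the square root by $.2\sqrt{x(h)}$ in expectation. The total expected decrease is at most 1. So, in the bad case, the expected number of tries at histories with $x(h)\ge1$ is at most 5.

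Now consider a history with $x(h)<1$. The player can guarantee a nonnegative payoff by staying out whenever he sees $h$. Therefore
$$E[\text{payment}\cdot\mathbf 1_h]\ \ge\ 1.4\Pr(h,\text{try},\text{bad})-.4\Pr(h,\text{try},\text{good})\ \ge\ \Pr(h,\text{try},\text{bad}).$$
Summing over such histories, the expected number of these tries in the bad case is at most $2B_1$.

Let $X$ be the total number of tries plus the size of the survey. An uninformed keeper chooses that size independently of $\tau$. Hence
$$E[X\mid\text{bad, uninformed}]\le\frac{5+2B_1+B_2}{1-p}\le\frac{5+2B}{1-p}.$$

From now on, condition on the keeper being uninformed. Generate the survey draws and then the outcomes of successive tries from one i.i.d. sequence of successes and failures. Given all private randomizations, the event $\{X=k\}$ depends only on the first $k$ terms of this sequence. Each term has a likelihood ratio, good to bad, of at least $1/4$. Thus
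$$\Pr(X=k\mid\text{good})\ge4^{-k}\Pr(X=k\mid\text{bad}).$$
Sum over $k$ and apply Jensen's inequality. ∎

In Example 1, then, the cost of guaranteeing learning is infinite with open records, while its infimum is zero when a vanishing fraction of the record may be withheld.

## 8. Concluding Remarks

We comment on the scope of the results and on two questions that remain open.

First, the assumption that signals reveal realized payoffs is neither weaker nor stronger than the payoff sufficiency of Jackson and Kalai, and it cannot be dropped. Let one player have a fair type $\theta_1\in\{-1,1\}$. Let $\theta_0=\omega\theta_1$, where $\omega\in\{-1,1\}$ is unknown. The player earns 1 if his action equals $\theta_0\theta_1$, and 0 otherwise. The signal shows only his action and $\theta_0$. Under any policy without payments or surveys, it is optimal for players to ignore their types. If they do, an uninformed keeper never learns anything about $\omega$.

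Second, roles may hold different priors $\Gamma_i$. Lemmas 1 and 2 hold under any prior, and the estimates for role $i$ use only that role's optimality. So the bound of Theorem 1(i) holds for role $i$'s term of the gap, under $\Gamma_i$. Statement (ii) then holds whenever the actual distribution of $\tau$ is absolutely continuous with respect to every $\Gamma_i$.

Third, the results apply to finite extensive form stage games through their normal forms, since play off the path need not be observed. But Bayesian equilibrium cannot be replaced by perfect equilibrium in Theorem 1. Suppose the row player has known payoffs and a strictly dominant action, against which the column player always earns zero. Suppose also that the column player's best response to the other row depends on the state. Without payments, that row is never played. An uninformed keeper therefore cannot discover which equilibrium is perfect.

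Finally, our convergence statement allows a sparse set of exceptional dates. Under their conditions, Jackson and Kalai obtain approximate equilibrium at all late dates, and they allow countably many types. We do not know whether some policy makes strategies approach equilibrium at all late dates in every equilibrium. Nor do we know whether the exponent $2/3$ can be lowered when $n\ge2$.
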